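# Vanishing Transaction Costs Can Leave a Non-Vanishing Loss in Equilibrium Mean-Variance Investment

Claude

*Autonomous unpublished manuscript*

We study the time-consistent mean-variance problem for log returns in a Black–Scholes market with proportional transaction costs and no borrowing or short selling. For the long-run criterion, we consider stationary rules that trade at a state-dependent rate inside an interval and are reflected at its ends. When the frictionless stock weight lies between an explicit threshold and one, every equilibrium rule loses at least a fixed fraction of the frictionless gain from investing, however small the cost. The fraction is computed from a cubic polynomial. Except at the threshold itself, we construct equilibria for all small costs and prove that the bound is attained in the limit. Below the threshold they are no-trade bands and the loss vanishes. Above it they trade gradually over a range of weights that does not shrink with the cost. On a finite horizon, and above the same threshold, small costs rule out classical solutions of band type. The loss also persists for classical solutions with one no-trade interval that satisfy a monotonicity condition; we do not prove that such solutions exist.

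*Key words:* asset allocation; equilibrium mean-variance analysis; transaction costs; time-inconsistent singular control

## 1. Introduction

A dynamic mean-variance criterion is time-inconsistent, and the standard remedy is to seek an equilibrium among the investor's successive selves. Basak and Chabakauri (2010) find it for terminal wealth, and Dai, Jin, Kou, and Xu (2021) find it for log returns. Dai, Dong, and Jia (2021) show how the latter strategy can be learned from data, and they list transaction costs among their open questions.

These strategies rebalance continuously, so their practical meaning rests on the belief that a small cost changes them only a little. For expected utility the belief is correct. A proportional cost $\varepsilon$ opens a no-trade band of width $O(\varepsilon^{1/3})$ and reduces welfare by $O(\varepsilon^{2/3})$ (Janeček and Shreve 2004, Gerhold et al. 2014). We show that it can be wrong for an equilibrium mean-variance investor, and we determine by how much.

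Let $\gamma$ be the weight on variance and $x^*\in(0,1)$ the frictionless equilibrium stock weight in a Black–Scholes market. The decisive quantity is
$$\beta=\frac{2\gamma^2x^*}{(1+\gamma)(1-x^*)}.\tag{1}$$
We obtain three results. The first two concern the long-run criterion and the stationary rules of Definition 1.

(i) For every $\varepsilon>0$, every equilibrium rule loses at least the fraction $(\Delta/x^*)^2$ of the frictionless gain over the bond. The number $\Delta$ is explicit and does not depend on $\varepsilon$. It is zero if $\beta<1$ and positive if $\beta>1$.

(ii) If $\beta\ne1$, equilibrium rules exist for all small $\varepsilon$, and their least loss converges to exactly this fraction. At the average Sharpe ratio, volatility and risk aversion used by Dai, Dong, and Jia (2021), it is 42%. A parallel result holds for the terminal-wealth criterion, among rules with a compact interval.

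(iii) If $\beta>1$, then on each finite horizon the equilibrium system has no classical band solution for small $\varepsilon$. Classical solutions with gradual trading, in the sense of Definition 3, have a loss bounded away from zero.

The loss is caused by the equilibrium requirement. An investor who can commit to a narrow band recovers the frictionless rate as $\varepsilon\to0$.¹ A learning algorithm whose output is an equilibrium rule of our class cannot do so when $\beta>1$, however much data it has.

### Related Literature

No-trade bands go back to Davis and Norman (1990); see Dai and Yi (2009) for a finite horizon. Long-run criteria are used by Dumas and Luciano (1991) and Gerhold et al. (2014). Our construction takes a shadow portfolio weight as the independent variable, a device used for expected utility by Hobson et al. (2019).

The closest work is Dai, Jia, and Jin (2024), who formulate equilibrium mean-variance selection with transaction costs and characterize its trading strategies. We know that working paper mainly through the account in Liang et al. (2026). We therefore claim no priority for the formulation, the equilibrium equations, the band case, or the observation that bands can fail. Our contribution is the loss bound that is uniform in the cost, its exact limit, and the equilibria that attain it.

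Liang et al. (2024, 2026) develop equilibrium notions and verification theorems for time-inconsistent singular control, and we use their type of deviation. Bodnariu et al. (2025) exhibit an inventory problem with non-exponential discounting in which reflection fails and an equilibrium acts at an exploding rate. Our gradual equilibria are of the same general kind.

For regular controls, Huang et al. (2026) prove convergence of policy iteration to an entropy-regularized equilibrium, and Wang et al. (2026) obtain equilibria as the regularization vanishes. Our results concern the unregularized problem. They show that a vanishing friction need not select the familiar equilibrium.

Section 2 sets up the model. Section 3 gives the long-run results and Section 4 the finite-horizon result. Section 5 evaluates the loss, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Model Setup

### 2.1. Market Environment

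A bond earns interest $r$, and the stock follows $dS_t/S_t=\mu\,dt+\sigma\,dB_t$. The stock is sold at $S_t$ and bought at $e^\varepsilon S_t$, where $\varepsilon>0$. Both holdings are kept positive. We measure wealth in bonds and rescale time so that the stock has unit variance. Put
$$m=\frac{\mu-r}{\sigma^2},\qquad b=m-\tfrac12 .$$

Let $Y$ be the logarithm of the bond holding. Let $Z$ be the logarithm of the ratio of the stock holding, valued at the bid, to the bond holding. Define
$$\phi(z)=\log(1+e^z),\qquad \pi(z)=\pi_-(z)=\phi'(z),\qquad \pi_+(z)=\pi(z+\varepsilon).$$
Thus $\pi_-$ and $\pi_+$ are the stock weights at the bid and at the ask, and log liquidation wealth is $R=Y+\phi(Z)$. If $L$ and $M$ record cumulative purchases and sales in units of $Z$, then
$$dZ=b\,dt+dB+dL-dM,\qquad dY=-\pi_+(Z)\,dL+\pi_-(Z)\,dM.\tag{2}$$
A lump trade from $z$ to $z'$ changes $Y$ by $-\int_z^{z'}\pi_+$ if $z'>z$, and by $-\int_z^{z'}\pi_-$ otherwise.

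For $\gamma>0$ the criterion is $J_T=\mathbb E[R_T]-\frac\gamma2\mathrm{Var}[R_T]$. Without costs, a constant weight $x$ has expected growth rate $f(x)$ and mean-variance rate $F(x)$, where
$$f(x)=mx-\tfrac12x^2,\qquad F(x)=f(x)-\tfrac\gamma2x^2=F^*-\tfrac{1+\gamma}2(x-x^*)^2 .$$
Here $x^*=m/(1+\gamma)$ is the frictionless equilibrium weight and $F^*=\frac{1+\gamma}2(x^*)^2$. For the log-return criterion we assume throughout that $0<x^*<1$.

### 2.2. Trading Rules

**Definition 1.** A *rule* is a pair $(I,a)$. The set $I$ is a closed interval with endpoints $-\infty\le\underline z<\bar z\le\infty$. The rate $a$, defined in the interior of $I$, is the sum of a nonincreasing function and a bounded Borel function. The investor trades at once to the nearest point of $I$, then trades at the signed rate $a(Z)$, and is reflected at finite endpoints. A *band* is a rule with $I$ compact and $a=0$.

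A rule is *admissible* if there are constants $g,v$ and bounded functions $\bar G,\Sigma$ such that, uniformly in the initial position $z$,
$$\mathbb E_z[R_T-R_{0-}]-gT\to\bar G(z),\qquad \mathrm{Var}_z[R_T]-vT\to\Sigma(z)\qquad(T\to\infty).\tag{3}$$
Its *mean-variance rate* is $\kappa=g-\frac\gamma2v$.

The rate $a$ may be discontinuous, and it may explode at the endpoints. Every rule defines a strong Markov process that is unique in law.² Condition (3) says that the initial allocation has a bounded effect in the long run. It holds automatically when $I$ is compact (Lemma EC.1).

### 2.3. Equilibrium

A *deviation* is a lump trade at time zero, possibly null, followed by trading at a bounded adapted rate. Let $J_T^h$ be the criterion when the deviation is used up to time $h$ and the rule is used afterwards.

**Definition 2.** An admissible rule is an *equilibrium* if, for every initial position and every deviation,
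$$\limsup_{h\downarrow0}\frac1h\lim_{T\to\infty}\big(J_T^h-J_T\big)\le0 .$$

## 3. Equilibrium Strategy

Introduce the cubic
$$Q(x)=2\gamma x(m-x)^2-(1-x)\big[(m-x)^2+\gamma x^2\big].\tag{4}$$
Let $\mathcal K$ consist of the point $1$ and the closure of $\{x\in(0,1):Q(x)<0\}$. Define
$$\Delta=\operatorname{dist}(x^*,\mathcal K),\qquad \kappa_0=\max_{\mathcal K}F=F^*\Big[1-\Big(\frac{\Delta}{x^*}\Big)^2\Big].\tag{5}$$
Since $Q(0)<0$, we have $0\in\mathcal K$ and $\Delta<x^*$. Moreover,
$$Q(x^*)=\gamma(1+\gamma)(x^*)^2(1-x^*)(\beta-1),$$
so $\Delta=0$ if $\beta<1$ and $\Delta>0$ if $\beta>1$.

**Theorem 1.** *Assume $0<x^*<1$.*

*(i) For every $\varepsilon>0$, every equilibrium rule satisfies $\kappa\le\kappa_0$.*

*(ii) Suppose $\beta\ne1$. For all sufficiently small $\varepsilon$ there is an equilibrium rule of the following form, and its rate tends to $\kappa_0$ as $\varepsilon\to0$.*

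- *(a) If $\beta<1$, it is a band around $x^*$. Its half-width, measured in stock weight, is asymptotic to*
$$\left(\frac{3(x^*)^2(1-x^*)^2}{4(1+\gamma)(1-\beta)}\,\varepsilon\right)^{1/3}.\tag{6}$$
- *(b) If $\beta>1$ and $\Delta<1-x^*$, its range of weights converges to $[x^*-\Delta,x^*+\Delta]$. The trading rate vanishes on a subinterval at one end, whose length is of order $\varepsilon^{1/4}$. Elsewhere in the interior, the investor trades toward that end at a finite nonzero rate.*
- *(c) If $\beta>1$ and $\Delta=1-x^*$, the investor buys at once whenever the ask weight is below $2x^*-1$, buys gradually above that level, and never sells. This equilibrium exists for every $\varepsilon>0$ and has $\kappa=\kappa_0$.*

*(iii) If $\beta>1$, no band is an equilibrium for sufficiently small $\varepsilon$.*

For $\beta\ne1$, therefore, the best equilibrium rate converges to $\kappa_0$. This is the frictionless rate exactly when
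$$x^*<\frac{1+\gamma}{1+\gamma+2\gamma^2}.$$

The mechanism is as follows. Inside a no-trade region, a rise in the stock price raises the stock weight. Because $f'(x^*)>0$, it also raises expected future returns, which amplifies the variance of $R_T$. The amplification is largest in the middle of a band. It disappears at the edges, where the change in weight is traded away.

The current self thus has a reason to prefer the edges. This motive has the same order as the usual preference for the middle, and $\beta$ is their ratio. Accordingly, (6) is the expected-utility formula of Gerhold et al. (2014) for risk aversion $1+\gamma$, multiplied by $(1-\beta)^{-1/3}$. For $\beta>1$, a narrow band cannot be sustained.

The same effect occurs for the criterion of Basak and Chabakauri (2010). Let $R=Y+e^Z$ now denote wealth in bond units, with bond holding $Y\in\mathbb R$ and stock holding $e^Z$. Then (2) and Definitions 1 and 2 apply with $\phi(z)=e^z$. The frictionless rate is $m^2/(2\gamma)$.

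**Proposition 1.** *For the terminal-wealth criterion, suppose $\mu-r>\sigma^2/2$ and consider rules with compact $I$. For every $\gamma>0$ and $\varepsilon>0$, every equilibrium loses at least the fraction*
$$\Big(1-\frac{\sigma^2}{2(\mu-r)}\Big)^2$$
*of the frictionless rate. Equilibria exist for all small $\varepsilon$, and their least loss converges to this fraction.*

## 4. Finite Horizon

We return to log returns and fix $T<\infty$. Write the conditional mean of $R_T$ as $Y+G(t,Z)$ and the conditional criterion as $Y+U(t,Z)$. Put $p=G_z$, $u=U_z$ and $\mathcal L=\partial_t+\frac12\partial_{zz}+b\partial_z$. The extended HJB system of Björk et al. (2017), adapted to (2) with one no-trade interval, takes the following form.

**Definition 3.** A *classical solution* consists of $G,U\in C^1([0,T)\times\mathbb R)$ and continuous boundaries $-\infty\le z_b(t)<z_s(t)\le\infty$ on $[0,T)$, locally Lipschitz where finite, with these properties.

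1. The functions $U,p,u$ extend continuously to $t=T$, where $U=\phi$ and $p=u=\pi$. The function $p$ is bounded, and $\pi_-\le u\le\pi_+$.
2. In $\mathrm{NT}=\{t<T,\ z_b(t)<z<z_s(t)\}$, the functions are smooth and satisfy $\mathcal LG=0$ and $\mathcal LU=\frac\gamma2p^2$. The derivatives $p_z,u_z$ extend continuously from $\mathrm{NT}$ to the two boundaries.
3. We have $u=\pi_+$ for $z<z_b(t)$ and $u=\pi_-$ for $z>z_s(t)$. In both regions,
$$\min\{p-u,\ \tfrac\gamma2p^2-\mathcal LU\}=0.$$

It is a *band solution* if $p=u$ outside $\mathrm{NT}$.

Immediate trading corresponds to $p=u$, and gradual trading to $\mathcal LU=\frac\gamma2p^2$. The inequality $p\ge u$ in property 3 is a monotonicity assumption: where trading occurs, a larger stock position does not lower the variance. It holds for band solutions, and we prove it for every long-run equilibrium with compact $I$.

**Theorem 2.** *Assume $0<x^*<1$ and $\beta>1$. Choose $\delta>0$ such that $[x^*-\delta,x^*+\delta]\subset(0,1)$ and $Q>0$ on this interval. There is $\eta>0$ such that, for every $T>0$, there are $\varepsilon_0,C>0$ for which the following hold whenever $0<\varepsilon<\varepsilon_0$.*

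*(i) There is no band solution.*

*(ii) Every classical solution satisfies, for all $z$,*
$$U(0,z)-\phi(z)\le F^*T-\int_0^T\min\Big\{\eta\tau,\ \frac{1+\gamma}2\delta^2\Big\}\,d\tau+C\varepsilon .$$

If $Q$ has no multiple root in $(0,1)$, any $\delta<\Delta$ is allowed. The loss per unit time in (ii) then comes arbitrarily close to that of Theorem 1 on long horizons.

## 5. Numerical Results

Table 1 evaluates (1) and (5). The value $m=0.922$ comes from the Black–Scholes experiment of Dai, Dong, and Jia (2021). The value $m=1.82$ comes from their main experiment, with $\sigma=0.15$ and the Sharpe ratio frozen at its mean $0.273$. Both experiments use $\gamma=2$, for which the threshold is $x^*=3/11$.

**Table 1. Least equilibrium loss as $\varepsilon\to0$.**

| $m$ | $\gamma$ | $x^*$ | $\beta$ | $\Delta$ | Case | Share of $F^*$ lost |
|---|---|---|---|---|---|---|
| 0.75 | 2 | 0.250 | 0.89 | 0 | (a) | 0 |
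| 0.922 | 2 | 0.307 | 1.18 | 0.071 | (b) | 5% |
| 1.82 | 2 | 0.607 | 4.11 | 0.393 | (c) | 42% |
| 1.82 | 4 | 0.364 | 3.66 | 0.251 | (b) | 48% |

In the third row, the mean-variance rate in excess of the bond falls from 1.24% to 0.72% a year.

## 6. Conclusions

Within the rules of Definition 1, and for $\beta\ne1$, we have found the exact vanishing-cost limit of the best equilibrium mean-variance rate. Above the threshold it is strictly below the frictionless rate, and gradual trading replaces the no-trade band.

Several questions remain open. We do not prove existence on a finite horizon or at $\beta=1$. The long-run bound is not claimed for rules with lump trades or barriers inside $I$, which may behave differently. Stochastic factors and entropy-regularized trading are also not covered.

## Endnotes

1. Take a band of width $\sqrt\varepsilon$ around $\pi^{-1}(x^*)$. In Lemma EC.1, $p$ is then monotone between its boundary values, so $p\to x^*$ on the band. Integrating $(e^{2bz}(u-\pi))'=2e^{2bz}(\kappa+\frac\gamma2p^2-f(\pi))$ over the band gives $\kappa\to F^*$.

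2. For the nonincreasing part of $a$, the multivalued Skorokhod problem has a unique solution. Its drift has finite variation and consists of the rate term and reflection at the endpoints (Lépingle and Marois 1987, Cépa 1998). Girsanov's theorem adds the bounded part.

# E-Companion

## EC.1. Characterization of Equilibrium Rules

Take $Y_{0-}=0$. For an admissible rule put $G=\phi+\bar G$, $U=G-\frac\gamma2\Sigma$, $p=G'$ and $u=U'$. Define
$$\mathcal Dy=\tfrac12y'+by,\qquad \mathcal Ay=\mathcal Dy+a^+(y-\pi_+)-a^-(y-\pi_-).$$
Note that $\pi_\pm'=\pi_\pm(1-\pi_\pm)$ and $\mathcal D\pi_\pm=f(\pi_\pm)$. Consider the equations
$$\mathcal Ap=g,\qquad \mathcal Au=\kappa+\tfrac\gamma2p^2\qquad\text{a.e. in }I,\tag{EC.1}$$
$$p=u=\pi_+\ \text{ for }z\le\underline z,\qquad p=u=\pi_-\ \text{ for }z\ge\bar z.\tag{EC.2}$$

**Lemma EC.1.** *(i) For an admissible rule, $p$ and $u$ exist and are locally Lipschitz in the interior of $I$, and (EC.1) holds.*

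*(ii) If $I$ is compact, (EC.1)–(EC.2) has a solution $(g,\kappa,p,u)$ with $p,u$ Lipschitz. The rule is admissible, and any such solution equals its $(g,\kappa,G',U')$.*

*Proof.* (i) Let $\theta$ be the exit time from a compact interval in the interior of $I$. The rate is bounded there, so $\theta$ and $Y_\theta$ have all moments. Condition at $\theta\wedge t$, use (3) and the law of total variance, and let $T\to\infty$ and then $t\to\infty$. This gives
$$G(z)=\mathbb E_z[Y_\theta+G(Z_\theta)-g\theta],$$
$$U(z)=\mathbb E_z[Y_\theta+U(Z_\theta)-\kappa\theta]-\tfrac\gamma2\mathrm{Var}_z[Y_\theta+G(Z_\theta)-g\theta].$$
By Itô's formula, the first expectation is the solution of the linear Dirichlet problem $\mathcal A\tilde G'=g$ with the boundary values of $G$. This proves the first equation and shows that the variance above is $\mathbb E_z\int_0^\theta p(Z)^2dt$. The second equation follows in the same way.

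(ii) *Solving the equations.* Choose a smooth $\tilde\pi$ equal to $\pi_+$ near $\underline z$ and to $\pi_-$ near $\bar z$. For $y=p-\tilde\pi$, the first equation reads
$$\tfrac12y'+(b+a)y=g-\psi,\qquad \psi=\mathcal A\tilde\pi .$$
Since $a$ is bounded below near $\underline z$ and above near $\bar z$, both $\psi$ and $\rho=\exp(2\int(b+a))$ are bounded. Set
$$g=\frac{\int_I\psi\rho}{\int_I\rho},\qquad y(z)=\frac2{\rho(z)}\int_{\underline z}^z(g-\psi)\rho .$$
Let $a_0$ be the nonincreasing part of $a$. For $z'<z$ we have $\rho(z')/\rho(z)\le Ce^{-2a_0(z)(z-z')}$. Near $\underline z$ this gives $|y|\le C\min\{z-\underline z,\,1/a_0^+(z)\}$. So $y$ vanishes at $\underline z$, and $y'$ is bounded nearby. The other endpoint is symmetric, and the second equation is solved in the same way.

*Identifying the solution.* Given any Lipschitz solution, let $G_0,U_0$ be primitives of $p,u$. Put $k_1=\phi-G_0$ and $k_2=G_0-U_0$, which are bounded, and $N=\int p(Z)\,dB$. Itô's formula for $Y+G_0(Z)$ and $Y+U_0(Z)$ gives
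$$R_T=G_0(z)+gT+N_T+k_1(Z_T),\qquad \tfrac\gamma2\mathbb E_zN_T^2=(g-\kappa)T+k_2(z)-\mathbb E_zk_2(Z_T).\tag{EC.3}$$
It therefore suffices to show that $\mathbb E_zk_i(Z_T)$, $\mathrm{Var}_zk_1(Z_T)$ and $\mathbb E_z[N_Tk_1(Z_T)]$ converge uniformly to constants.

The rate $a$ is bounded below away from $\bar z$ and above away from $\underline z$. By comparison with reflected Brownian motion with constant drift, $Z_1$ falls on either prescribed side of the midpoint of $I$ with probability bounded below. Two independent copies therefore meet within unit time with probability bounded below. So the law of $Z_T$ converges exponentially fast in total variation, uniformly in $z$. This handles all but the last quantity.

For that one, split $N_T$ into increments over $[T-j-1,T-j]$ and an initial piece of length less than one. The $j$th increment contributes $\mathbb E_z\varphi_j(Z_{T-j-1})$, where $\varphi_j(z)=\mathbb E_z[N_1k_1(Z_{j+1})]$. Since $\mathbb E_zN_1=0$, we have $\|\varphi_j\|_\infty\le Ce^{-cj}$. The initial piece contributes $O(e^{-cT})$. Each term converges uniformly to a constant, and hence so does the sum. □

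**Lemma EC.2.** *For an equilibrium rule, $u$ is $C^1$ in the interior of $I$, where*
$$\pi_-\le u\le\pi_+,\qquad \mathcal Du=\kappa+\tfrac\gamma2p^2,\qquad a^+(u-\pi_+)=a^-(u-\pi_-)=0\ \text{ a.e.}\tag{EC.4}$$
*Moreover,*
$$F(\pi_+)\le\kappa\ \text{ for }z<\underline z,\qquad F(\pi_-)\le\kappa\ \text{ for }z>\bar z.\tag{EC.5}$$
*Conversely, an admissible rule satisfying these conditions is an equilibrium if $G\in C^1(\mathbb R)$, $U\in C^2(\mathbb R)$, and $p,u'$ are bounded.*

*Proof.* Conditioning at $h$ and using (3),
$$\lim_{T\to\infty}(J_T^h-J_T)=\mathbb E[Y_h+U(Z_h)]-U(z)-\kappa h-\tfrac\gamma2\mathrm{Var}[Y_h+G(Z_h)].\tag{EC.6}$$
For a lump trade between interior points, this tends to $Y_0+U(z')-U(z)$ as $h\downarrow0$. Hence $\pi_-\le u\le\pi_+$.

For the deviation that does not trade, at any point where $u$ is differentiable, (EC.6) equals $h(\mathcal Du-\kappa-\frac\gamma2p^2)+o(h)$. Thus $\mathcal Du\le\kappa+\frac\gamma2p^2$ at such points. Outside $I$ we have $p=u=\pi_\pm$, and this inequality is (EC.5). Inside $I$, both trading terms of $\mathcal Au$ are nonpositive, so (EC.1) forces (EC.4). Continuity of $p$ gives $u\in C^1$.

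Conversely, the conditions give $\pi_-\le u\le\pi_+$ and $\mathcal Du\le\kappa+\frac\gamma2p^2$ on $\mathbb R$. Consider a deviation whose lump trade ends at $z'$. Itô's formula gives
$$\mathbb E[Y_h+U(Z_h)]\le U(z)+\kappa h+\tfrac\gamma2p(z')^2h+o(h).$$
The variance in (EC.6) is $p(z')^2h+o(h)$. So (EC.6) is at most $o(h)$. □

## EC.2. Auxiliary Functions

For $y>0$ define
$$\Omega(x,y)=(m-x)^2-\frac{x(1-x)}2\Big(1+\frac{(m-x)^2}{\gamma y^2}\Big).$$
For $x\in(0,1)$ it is nondecreasing in $y$, with $\Omega_y>0$ if $x\ne m$. Also
$$\Omega(x,x)=\frac{Q(x)}{2\gamma x}.\tag{EC.7}$$

Given $\kappa$, define on the set $\{f>\kappa\}$
$$q(x)=\sqrt{2(f(x)-\kappa)/\gamma},\qquad \Psi(x)=\tfrac12x(1-x)q'(x)+bq(x).$$
We have $q(x)>x$ exactly when $F(x)>\kappa$. From $\gamma qq'=m-x$ and $\gamma qq''=-1-(m-x)^2/(\gamma q^2)$ we obtain
$$\gamma q(x)\Psi'(x)=\Omega(x,q(x)).\tag{EC.8}$$

**Lemma EC.3.** *On a fixed open rectangle in the $(t,z)$-plane, there is no sequence of smooth pairs $(p_n,u_n)$ with $0\le p_n\le C$, $\mathcal Lp_n=0$, $\mathcal Lu_n=\gamma p_n\partial_zp_n$, and $u_n\to\pi$ uniformly.*

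*Proof.* By interior estimates, a subsequence of $p_n$ converges locally smoothly to some $p\ge0$ with $\mathcal Lp=0$. Passing to the limit in distributions gives $\gamma pp_z=\mathcal L\pi=\partial_zf(\pi)$. Hence $\frac\gamma2p^2=f(\pi(z))-\kappa(t)$ for a smooth function $\kappa(t)$.

On a smaller rectangle $p>0$. With $x=\pi(z)$ and $q$ formed with $\kappa(t)$, identity (EC.8) gives
$$0=\gamma p\,\mathcal Lp=-\kappa'(t)+x(1-x)\Omega(x,q(x)).$$
For fixed $t$, the last term is a rational function of $x$ that behaves like $-x^4$ at infinity. It cannot be constant on an interval. □

## EC.3. Proof of Statements

### EC.3.1. Proof of Theorem 1(i) and (iii)

Suppose first that $\bar z=\infty$. Average $\mathcal Du=\kappa+\frac\gamma2p^2$ over $[n,2n]$ and let $n\to\infty$. We have $u\to1$, and the average of $p$ tends to $1$ because $G-\phi$ is bounded. Jensen's inequality gives $\kappa\le b-\frac\gamma2=F(1)$. If $\underline z=-\infty$, the same argument gives $\kappa\le0=F(0)$. Since $0,1\in\mathcal K$, we may assume that $I$ is compact.

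By Lemmas EC.1 and EC.2, $p$ is Lipschitz and $u\in C^1(I)$. Write $u(z)=\pi(z+\zeta(z))$. Then $0\le\zeta\le\varepsilon$, $\zeta(\underline z)=\varepsilon$ and $\zeta(\bar z)=0$. Put
$$\chi=f(u)-\tfrac\gamma2p^2 .$$
The equation for $u$ becomes
$$u'=2\kappa+\gamma p^2-2bu=u(1-u)-2(\chi-\kappa),\qquad \zeta'=-\frac{2(\chi-\kappa)}{u(1-u)}.\tag{EC.9}$$
Call $z\in I$ a *contact point* if $\zeta(z)\in\{0,\varepsilon\}$. Away from contact points $a=0$ a.e., so $p$ and $u$ are smooth there and
$$p'=2(g-bp).\tag{EC.10}$$

**Step 1: $\chi=\kappa$ at contact points.** At an interior contact point, $\zeta'=0$. At an endpoint, $\zeta'\le0$ gives $\chi\ge\kappa$, while (EC.2) and (EC.5) give $\chi=F(u)\le\kappa$.

In particular, $u'=u(1-u)>0$ at contact points, and $\kappa\le F^*<m^2/2$. Since $F(x)>0$ for small $x>0$, (EC.5) also gives $\kappa>0$. As $v\ge0$, we have $g\ge\kappa>0$.

**Step 2: $p>0$.** Suppose that $z_1$ is the first zero of $p$. It is an interior point. If a left neighborhood of $z_1$ contains no contact point, (EC.10) gives $p'(z_1-)=2g>0$, which is impossible.

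So there are contact points $z_n\uparrow z_1$, and $z_1$ is itself a contact point. Step 1 gives $f(u(z_1))=\kappa$ and
$$f(u(z_n))-f(u(z_1))=\tfrac\gamma2p(z_n)^2=O(|z_n-z_1|^2).$$
Since $u'(z_1)>0$, it follows that $f'(u(z_1))=0$. Then $\kappa=m^2/2$, contrary to Step 1.

**Step 3: $u'>0$.** On a component of the non-contact set, $e^{2bz}p'$ is constant and
$$(e^{2bz}u')'=2\gamma p\,e^{2bz}p'.$$
By Step 2, $e^{2bz}u'$ is monotone there. It is positive at both ends by Step 1, and hence throughout.

**Step 4: $p\ge u$.** Subtract the two equations in (EC.1) and use $g-\kappa=\frac\gamma2v$. With the bounded positive function $\tilde\rho=\exp\int(2b+2a+\gamma(p+u))$, we get
$$\big(\tilde\rho\,(p-u)\big)'=\gamma\tilde\rho\,(v-u^2).$$
The function $\tilde\rho(p-u)$ vanishes at both endpoints. By Step 3, its derivative can change sign only from positive to negative. Hence it is nonnegative.

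**Step 5: the maximum of $\chi$.** Since $\zeta$ falls from $\varepsilon$ to $0$, (EC.9) shows that $\max_I\chi>\kappa$. By Step 1, the maximum is attained at an interior non-contact point $z_0$. Near it, (EC.9) and (EC.10) give
$$\chi'=(m-u)u'-\gamma pp',\qquad \chi''+2b\chi'=2\gamma(m-u)pp'-(u')^2-\gamma(p')^2.$$
At $z_0$ we have $\gamma pp'=(m-u)u'$, and therefore
$$0\ge\chi''=2u'\Big[(m-u)^2-\frac{u'}2\Big(1+\frac{(m-u)^2}{\gamma p^2}\Big)\Big].$$
Step 3 and (EC.9) give $0<u'<u(1-u)$ at $z_0$, so $\Omega(u,p)<0$ there. By Step 4 and (EC.7), $Q(u(z_0))<0$. Thus $u(z_0)\in\mathcal K$, and
$$\kappa<\chi(z_0)\le F(u(z_0))\le\kappa_0 .$$
This proves (i).

For (iii), Steps 1 and 3 show that $u(\underline z)<u(\bar z)$ are the two roots of $F=\kappa$. By (i), $\pi_+(\underline z)\le x^*-\Delta$ and $\pi(\bar z)\ge x^*+\Delta$. If $\beta>1$, then $I$ contains an open interval that does not depend on $\varepsilon$. For a band, (EC.10) holds on all of $I$, so $p$ is monotone and lies in $[0,1]$. A sequence of equilibrium bands with $\varepsilon\to0$ would contradict Lemma EC.3. □

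### EC.3.2. Proof of Theorem 1(ii)

We first choose $\kappa$ and then recover the cost for which it is an equilibrium rate. Suppose that the roots $x_1<x_2$ of $F=\kappa$ lie in $(0,1)$. Then $q(x_i)=x_i$. With $u$ as the independent variable, (EC.9) and (EC.10) become
$$P'(x)=\frac{2(g-bP)}{2\kappa+\gamma P^2-2bx}.\tag{EC.11}$$

A *bridge* is a constant $g$ and a solution $P$ of (EC.11) on a nondegenerate interval $[w_1,w_2]\subset[x_1,x_2]$, with positive denominator, such that

- $P=q$ at $w_1$ and $w_2$, and $0<P<q$ between them;
- $\Psi<g$ on $[x_1,w_1)$ and $\Psi>g$ on $(w_2,x_2]$.

**Step 1: a bridge gives an equilibrium.** We claim that it gives one with rate $\kappa$ for the cost
$$\varepsilon=\int_{w_1}^{w_2}\frac{\gamma(q^2-P^2)}{x(1-x)(2\kappa+\gamma P^2-2bx)}\,dx>0.\tag{EC.12}$$

Extend $P$ by $q$ to $[x_1,x_2]$. Where $P=q$, the denominator in (EC.11) equals $x(1-x)$. Define $\underline z$ by $\pi_+(\underline z)=x_1$. Solve $u'=2\kappa+\gamma P(u)^2-2bu$ from $u(\underline z)=x_1$, and let $\bar z$ be the point where $u=x_2$. Put $p=P(u)$.

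By (EC.9) and (EC.12), $\zeta$ equals $\varepsilon$ before the bridge, decreases to $0$ along it, and stays at $0$ afterwards. Set $a=0$ on the bridge, and elsewhere set
$$a=\frac{g-\Psi(u)}{q(u)-u}.\tag{EC.13}$$
This rate is positive before the bridge and negative after it. The zeros of $q(x)-x$ are simple. So near an endpoint $z_e$ that is not on the bridge, $a$ equals $c/(z-z_e)$ plus a bounded function, with $c>0$. Hence $([\underline z,\bar z],a)$ is a rule.

We have $\mathcal Dp=g$ on the bridge and $\mathcal Dp=\Psi(u)$ off it. Thus (EC.1) and (EC.4) hold. Extend $p,u$ by (EC.2). Then $p$ is Lipschitz, $u$ is $C^1$, and (EC.5) holds by the choice of $x_1,x_2$. Lemmas EC.1 and EC.2 prove the claim.

**Step 2: a local formula.** In cases (a) and (b), we let $\kappa\uparrow\kappa_0$ and work on an interval shrinking to a point $\hat x\in(0,1)$ with $F(\hat x)=\kappa_0$. The constant $g$ stays bounded. Near $(\hat x,\hat x)$, the denominator in (EC.11) is close to $\hat x(1-\hat x)$. A solution starting on the graph of $q$ therefore exists across the interval and is positive.

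The gap $d=q-P$ satisfies
$$d'=\frac{2(\Psi-g)}{x(1-x)}+c(x)\,d\tag{EC.14}$$
with $c$ uniformly bounded. If $d(w)=0$, then
$$d(x)=\int_w^xW(x,y)\big(\Psi(y)-g\big)\,dy,\qquad W>0,\quad W\to\frac2{\hat x(1-\hat x)}\ \text{ uniformly}.\tag{EC.15}$$
If $d$ vanishes at both ends of an interval on which $\Psi-g$ is first positive and then negative, (EC.14) shows that $d>0$ inside. Finally, the right side of (EC.11) has positive derivative in $g$, so $\partial_gd(x)<0$ for $x>w$.

**Step 3: case (a).** Take $\hat x=x^*$ and $x_{1,2}=x^*\mp\delta$ with $\delta$ small. By (EC.7) and (EC.8), uniformly on $[x_1,x_2]$,
$$\Psi'\to-A,\qquad A=\frac{(1+\gamma)(1-x^*)(1-\beta)}{2\gamma}>0.$$
Start from $d(x_1)=0$. By (EC.15), $d(x_2)$ is positive for $g=\Psi(x_2)$ and negative for $g=\Psi(x_1)$. Exactly one $g$ between these values gives $d(x_2)=0$. It defines a bridge on all of $[x_1,x_2]$, so the rule is a band.

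The condition $d(x_2)=0$ forces $g=\Psi(x^*)+o(\delta)$. Hence
$$d(x)=\frac{A(x-x_1)(x_2-x)}{x^*(1-x^*)}+o(\delta^2),\qquad \varepsilon\sim\frac{4(1+\gamma)(1-\beta)}{3(x^*)^2(1-x^*)^2}\,\delta^3.$$
By uniqueness, $g$ and $\varepsilon$ depend continuously on $\kappa$. Since $\varepsilon$ is positive and tends to zero as $\kappa\uparrow\kappa_0$, every small cost is attained, at rates tending to $\kappa_0$. This proves (a) and (6).

**Step 4: case (b).** The interval $[x^*-\Delta,x^*+\Delta]$ lies in $(0,1)$, and $Q\ge0$ on it. It does not contain $m$, because $Q(m)<0$ when $m<1$. At one of its ends, $\hat x$, we have $Q(\hat x)=0$ and $Q<0$ just outside the interval.

Take first $\kappa=\kappa_0$. Since $q(x)>x$ inside the interval, (EC.7) and (EC.8) give $\Psi'>0$ there. Also $\Psi'(\hat x)=0$.

Suppose that $\hat x$ is the left end. Differentiating (EC.8) gives
$$\gamma\hat x\,\Psi''(\hat x)=\frac{Q'(\hat x)}{2\gamma\hat x}+\Omega_y(\hat x,\hat x)\big(q'(\hat x)-1\big)>0,$$
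because $Q'(\hat x)\ge0$ and $\gamma\hat x(q'(\hat x)-1)=F'(\hat x)>0$.

Now take $\kappa$ slightly below $\kappa_0$. Then $\Psi$ is uniformly convex on a fixed neighborhood of $\hat x$. Since $Q(x_1)<0$, we have $\Psi'(x_1)<0$. So $\Psi$ has a local minimum at $x_0=x_1+\ell$, where $\ell>0$ and $\ell\to0$ as $\kappa\uparrow\kappa_0$.

For $g\in[\Psi(x_0),\Psi(x_1)]$, let $w(g)\ge x_0$ be the nearby solution of $\Psi(w)=g$. Start from $d(x_1)=0$. By (EC.15), $d(w(g))$ is positive at the lower value of $g$ and negative at the upper one, so it has a zero.

At any such zero, (EC.14) gives $d'(w)=0$. The total derivative of $d(w(g))$ in $g$ is therefore $\partial_gd<0$. Hence the zero is unique, and it depends continuously on $\kappa$.

By Step 2, $d>0$ on $(x_1,w)$. Also $\Psi>g$ on $(w,x_2]$. Near $\hat x$ this follows from convexity. Away from $\hat x$ it follows from uniform convergence to the strictly increasing $\Psi$ at $\kappa_0$. We have obtained a bridge on $[x_1,w]$.

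On this interval, Taylor's formula gives, for a constant $c_1>0$,
$$\Psi(y)-g=c_1\big[(y-x_0)^2-(w-x_0)^2\big]+o(\ell^2).$$
Then (EC.15) and $d(w)=0$ give $w-x_0\sim\ell/2$. Consequently, for constants $c_2,c_3>0$,
$$d(x)=c_2(x-x_1)(w-x)^2+o(\ell^3),\qquad \varepsilon\sim c_3\ell^4.$$
As in Step 3, every small cost is attained, at rates tending to $\kappa_0$. The bridge has length of order $\varepsilon^{1/4}$.

If $\hat x$ is the right end, the same calculation gives $\Psi''(\hat x)<0$, and $\Psi$ has a local maximum at $x_0=x_2-\ell$. Solve backward from $d(x_2)=0$, with $g\in[\Psi(x_2),\Psi(x_0)]$ and $w(g)\le x_0$. The same argument gives a bridge on $[w,x_2]$. This proves (b).

**Step 5: case (c).** Take $\kappa=\kappa_0=F(1)$, so that $x_1=2x^*-1>0$ and $x_2=1$. Then $m>x^*>\frac12$, so $b>0$. As in Step 4, $\Psi'>0$ on $(x_1,1)$. Also $\Psi(1)=b$.

For any $\varepsilon>0$, let $I=[\underline z,\infty)$ with $\pi_+(\underline z)=x_1$, and let $g=b$. Put $u=\pi_+$ on $\mathbb R$. Put $p=q(u)$ on $I$ and $p=u$ outside it.

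The rate (EC.13) is positive and has a simple pole at $\underline z$. It is bounded at infinity, since its numerator vanishes at $u=1$ and its denominator has a simple zero there. So $(I,a)$ is a rule, and (EC.1), (EC.2), (EC.4) and (EC.5) hold.

It remains to check admissibility. In (EC.3), normalize the primitives so that $k_1,k_2=O(e^{-z})$ on $I$. Both are bounded on $\mathbb R$. Since $Z_t\ge\underline z+bt+B_t$, the expectations $\mathbb E_zk_i(Z_T)^2$ decay exponentially, uniformly in $z$. Since $\mathbb E_zN_T^2=O(T)$, we also have $\mathbb E_z[N_Tk_1(Z_T)]\to0$ uniformly. Thus (3) holds with rate $\kappa$, $G'=p$ and $U'=u$. Lemma EC.2 completes the proof. □

### EC.3.3. Proof of Proposition 1

Now $\pi_\pm'=\pi_\pm$, $f(x)=mx$ and $x^*=m/\gamma$. Lemmas EC.1 and EC.2 hold for compact $I$ with the same proofs. The only change is that $p,u$ grow exponentially outside $I$, which does not affect the expansion of (EC.6).

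In EC.3.1, replace $u(1-u)$ by $u$. Steps 1, 3 and 4 are unchanged, except that the bound $\kappa<m^2/2$ is not needed. Step 2 ends at $f'(u(z_1))=0$, which contradicts $f'=m>0$. In Step 5,
$$0\ge\chi''=m^2u'\Big(2-\frac{u'}{\gamma p^2}\Big).$$
Hence $2\gamma u^2\le2\gamma p^2\le u'<u$, and $u(z_0)<1/(2\gamma)$. For $m>\frac12$ we have $1/(2\gamma)<x^*$, so
$$\kappa\le F\Big(\frac1{2\gamma}\Big)=\frac{m^2}{2\gamma}\Big[1-\Big(1-\frac1{2m}\Big)^2\Big].$$

In EC.3.2 and in the definition of $\Psi$, replace $x(1-x)$ by $x$, and let the roots $x_i$ range over $(0,\infty)$. Identity (EC.8) then holds with
$$\Omega(x,y)=m^2\Big(1-\frac{x}{2\gamma y^2}\Big).$$
Here $\Omega_y>0$, and $\Omega(x,x)$ has a single, simple zero at $\hat x=1/(2\gamma)$, where it turns positive. Steps 1 and 2 and the left-end case of Step 4 give equilibria for all small costs, with rates tending to $F(\hat x)$. □

### EC.3.4. Proof of Theorem 2

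Again put $\chi=f(u)-\frac\gamma2p^2$. In $\mathrm{NT}$ we have
$$\mathcal Lp=0,\qquad \mathcal Lu=\gamma pp_z,\qquad -U_t=\chi+\tfrac12\big(u_z-u(1-u)\big).\tag{EC.16}$$
Below, $o(1)$ refers to $\varepsilon\to0$ with $T$ fixed. It is uniform in $(t,z)$ and over classical solutions.

**Step 1: smooth fit.** For $z\le z_b(t)$, the derivative $U_t$ does not depend on $z$, and property 3 gives $\chi\le-U_t$. At the boundary, $u\le\pi_+$ gives $u_z(t,z_b+)\le\pi_+'(z_b)$. Hence (EC.16) gives $-U_t\le\chi$ there. It follows that
$$u_z(t,z_b+)=\pi_+'(z_b),\qquad \chi(t,z)\le-U_t(t,z)=\chi(t,z_b)\quad\text{for }z\le z_b.$$
The same argument applies at $z_s$, with $\pi_-$ in place of $\pi_+$.

**Step 2: $p\ge\pi-o(1)$, and $p=\pi+o(1)$ for band solutions.** Run the uncontrolled process from $(t,z)$, and let $\theta\le T$ be its exit time from $\mathrm{NT}$. Then
$$p(t,z)=\mathbb E\,p(\theta,Z_\theta)\ge\mathbb E\,\pi(Z_\theta)>0.$$
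For a band solution, also $p\le1$ and $p\le\mathbb E\,\pi(Z_\theta)+\varepsilon$. Itô's formula gives $|\mathbb E\,\pi(Z_\theta)-\pi(z)|\le C\,\mathbb E(\theta-t)$. This difference also tends to zero as $|z|\to\infty$, uniformly in $\theta$.

Suppose that either assertion fails along a sequence $\varepsilon_n\to0$. After passing to a subsequence, there are $h>0$ and convergent starting points $(t_n,z_n)$ such that
$$p_n(t_n,z_n)\le1,\qquad \mathbb P(\theta_n-t_n>h)\ge h.$$
Call a Brownian path *good for $n$* if the process it drives from $(t_n,z_n)$ stays in $\mathrm{NT}_n$ for time $h$, with $p_n\le2/h$ along the way. By the maximal inequality for nonnegative martingales, this has probability at least $h/2$.

By the reverse Fatou lemma, two independent paths are both good for infinitely many $n$ with probability at least $h^2/4$. Almost surely their difference completes an excursion within $(0,h)$. Fix a pair with both properties. During that excursion the two trajectories enclose a lens.

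The sections of $\mathrm{NT}_n$ are intervals, so for infinitely many $n$ this lens, translated by $(t_n,z_n)$, lies in $\mathrm{NT}_n$. The maximum principle gives $p_n\le2/h$ inside it. Since $(t_n,z_n)$ converges, infinitely many of these lenses contain a common rectangle. This contradicts Lemma EC.3.

**Step 3: a differential inequality.** Put $\kappa_1=F^*-\frac{1+\gamma}2\delta^2$ and
$$\mathcal P=\{(x,y):0\le x\le1,\ y\ge x,\ f(x)-\tfrac\gamma2y^2\ge\kappa_1\}.$$
On this compact set $|x-x^*|\le\delta$, so $\Omega(x,y)\ge\Omega(x,x)>0$. Consider the quadratic
$$\Lambda_{x,y}(\xi)=(m-x)^2\xi-\frac{\xi^2}2\Big(1+\frac{(m-x)^2}{\gamma y^2}\Big).$$
At $\xi=x(1-x)$ it equals $x(1-x)\Omega(x,y)>0$. Hence there are $K,\eta>0$ and a compact neighborhood $\mathcal P'$ of $\mathcal P$, all independent of $T$ and $\varepsilon$, such that
$$\Lambda_{x,y}(\xi)+K\big(\xi-x(1-x)\big)^2\ge4\eta(1+\xi^2)\qquad\text{for }(x,y)\in\mathcal P',\ \xi\in\mathbb R.$$

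Define
$$H=\chi+K(u-\pi_-)(u-\pi_+).$$
Then $H=\chi$ outside $\mathrm{NT}$, and $0\le\chi-H\le K\varepsilon^2$ everywhere. At points of $\mathrm{NT}$ where $(u,p)\in\mathcal P'$, (EC.16) gives
$$\gamma pp_z=(m-u)u_z-H_z+O(\varepsilon)(1+|u_z|),$$
$$\mathcal LH=\gamma(m-u)pp_z-\tfrac12u_z^2-\tfrac\gamma2p_z^2+K(u_z-\pi_-')(u_z-\pi_+')+O(\varepsilon)(1+|p_z|).$$
Substitute the first identity into the second and use $\pi_\pm'=u(1-u)+O(\varepsilon)$. For small $\varepsilon$ we obtain
$$\mathcal LH\ge(4\eta-C\varepsilon)(1+u_z^2)-C|H_z|(1+|u_z|+|H_z|)\ge2\eta-C_1H_z^2.\tag{EC.17}$$

**Step 4: $H(t,z)\le\bar\kappa(T-t)$, where $\bar\kappa(\tau)=\max\{\kappa_1,F^*-\eta\tau\}$.** This holds at $t=T$. For small $\varepsilon$ it also holds for large $|z|$, because Step 2 gives $H\le F(\pi)+o(1)$ and $F(0),F(1)<\kappa_1$.

If it fails, $H-\bar\kappa(T-t)$ has a positive maximum at some $(t_0,z_0)$ with $t_0<T$. By Step 1, we may take $z_b(t_0)\le z_0\le z_s(t_0)$. There $\chi>\kappa_1$ and $p\ge u-o(1)$, so $(u,p)$ lies in the interior of $\mathcal P'$ for small $\varepsilon$.

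Since $\bar\kappa$ is $\eta$-Lipschitz, $E=\exp(2C_1(H-\eta t))$ attains its maximum over $\{t\ge t_0\}$ at $(t_0,z_0)$. By (EC.17), $\mathcal LE\ge c>0$ in $\mathrm{NT}$ near this point. So $(t_0,z_0)$ cannot lie in $\mathrm{NT}$.

Suppose that $z_0=z_b(t_0)$. We use the following form of Hopf's lemma. If $V\ge0$ and $\mathcal LV\le-c<0$ in $\mathrm{NT}\cap\{t\ge t_0\}$ near $(t_0,z_0)$, and $V(t_0,z_0)=0$, then $V_z(t_0,z_0+)>0$. Indeed, $V(t_0,z)$ is at least $c$ times the expected exit time from a small neighborhood in $\mathrm{NT}$. Because the boundary is Lipschitz, that time is at least a positive multiple of $z-z_0$.

Applied to $V=E(t_0,z_0)-E$, the lemma gives $H_z(t_0,z_0+)<0$. By smooth fit, at this point
$$H_z=\partial_zf(\pi_+)-\gamma pp_z=\mathcal L(\pi_+-u).$$
Since $p_z$ is continuous up to the boundary, the lemma now applies to $V=\pi_+-u$. It gives $u_z(t_0,z_0+)<\pi_+'(z_0)$, contrary to Step 1.

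If $z_0=z_s(t_0)$, the first application gives $H_z(t_0,z_0-)>0$. Then $\mathcal L(u-\pi_-)=-H_z<0$ at that point, and the second application again contradicts smooth fit.

**Step 5: conclusion.** For a band solution, Step 2 gives $H(0,\pi^{-1}(x^*))=F^*+o(1)$. Since $\bar\kappa(T)<F^*$, this contradicts Step 4 for small $\varepsilon$. This proves (i).

For (ii), Steps 1 and 4 and (EC.16) give, for all $t<T$ and all $z$,
$$-U_t\le\bar\kappa(T-t)+K\varepsilon^2+\tfrac12\big(u_z-u(1-u)\big).$$
Integrate over $t\in[0,T)$ and $z\in[0,1]$. Since $u=\pi+O(\varepsilon)$, the last term contributes $O(\varepsilon)$. Therefore
$$\int_0^1\big(U(0,z)-\phi(z)\big)\,dz\le\int_0^T\bar\kappa(\tau)\,d\tau+O(\varepsilon).$$
Finally, the oscillation of $U(0,\cdot)-\phi$ on $\mathbb R$ is at most $\int_{\mathbb R}(\pi_+-\pi_-)=\varepsilon$. This proves (ii). □
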